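# A short proof that Bayesian network chain classifiers are more expressive than binary relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary relevance predicts each label of a multi-label problem separately, whereas a chain classifier passes its predictions on to the later labels. Varando, Bielza and Larrañaga proved that chains of Bayesian network-augmented naive Bayes classifiers induce more decision functions than binary relevance, provided that the predictor sub-graphs have no V-structures and are not full. We give a short proof that uses only the factorization defining the classifiers. Two steps of a chain compute the parity of two predictors, and a single classifier cannot do so if these predictors are non-adjacent. The proof needs no assumption on V-structures, and it determines exactly when the two methods differ.

## 1. Introduction

Let $X_1,\dots,X_n$ be categorical predictors with values in $\boldsymbol\Omega=\Omega_1\times\dots\times\Omega_n$, and let $C_1,\dots,C_h$ be binary classes, one for each label. A multi-label classifier computes a decision function

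$$\mathbf f=(f_1,\dots,f_h):\boldsymbol\Omega\to\{-1,+1\}^h .$$

Throughout, $h\ge2$ and $2\le|\Omega_i|<\infty$. In *binary relevance*, each $f_k$ comes from a separate classifier that reads only the predictors. In a *chain classifier* [7], the $k$th classifier also reads the values predicted for $C_1,\dots,C_{k-1}$.

Varando et al. [11, Theorem 8], extending [9], compared the two methods with Bayesian network-augmented naive Bayes (BAN) classifiers as base models. They showed that the chain induces strictly more decision functions when the predictor sub-graphs have no V-structures and are not full. Their proof starts from the characterization of BAN decision functions by spaces of Lagrange polynomials [10]. It then determines which interpolating polynomials lie in these spaces, and finally passes from a gain in dimension to a gain in sign patterns.

Here we replace all three steps by one explicit decision function, whose ingredients are known. Computing XOR with the help of one AND unit is a classical neural network construction [8]. Read and Hollmén [6] and Read [5] used it as a toy example for chains of linear classifiers. XOR as an obstruction for Bayesian network classifiers was studied by Ling and Zhang [2]. Closest to our Lemma 2 is a result of Varando et al. [12, Corollary 1], who use a four-point identity to exclude XORs between non-adjacent nodes of a Markov network. They reach BAN classifiers through the moral graph, which gives no information for a graph such as $X_1\to X_3\leftarrow X_2$.

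Our contribution is to turn these ideas into a direct proof of the general theorem. We read the four-point identity off a marginal of the BAN factorization. This avoids Markov networks and works for every directed acyclic graph. No result from the literature is used in the proofs.

Section 2 treats one-dimensional classifiers. Sections 3 and 4 treat binary relevance and chains, Section 5 proves the theorem, and Section 6 concludes.

## 2. Decision functions of one-dimensional BAN classifiers

Let $\mathcal G$ be a directed acyclic graph on the predictors, and let $\mathbf{pa}(i)$ index the parents of $X_i$. The graph is *full* if every two nodes are adjacent. A *V-structure* consists of two non-adjacent nodes and a common child.

A BAN classifier [1] with predictor sub-graph $\mathcal G$ is a distribution on $\{-1,+1\}\times\boldsymbol\Omega$ of the form

$$P(c,\mathbf x)=P(c)\prod_{i=1}^nP(x_i\mid c,\mathbf x_{\mathbf{pa}(i)}).\tag{1}$$

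It *induces* the decision function $f:\boldsymbol\Omega\to\{-1,+1\}$ if

$$P(f(\mathbf x),\mathbf x)>P(-f(\mathbf x),\mathbf x)\qquad\text{for all }\mathbf x\in\boldsymbol\Omega.\tag{2}$$

We write $\mathcal B(\mathcal G)$ for the set of functions induced in this way.

The link between naive Bayes and additive scores goes back to Minsky [3]. We need one direction of it, which we prove with the exponential parametrization also used in [12].

**Lemma 1.** *If $r(\mathbf x)=r_0+r_1(x_1)+\dots+r_n(x_n)$ has no zero on $\boldsymbol\Omega$, then $\operatorname{sgn}(r)\in\mathcal B(\mathcal G)$ for every $\mathcal G$.*

**Proof.** Take $P(c,\mathbf x)$ proportional to $e^{c\,r(\mathbf x)}$. For fixed $c$ this is a product of functions of one predictor each. The predictors are therefore independent given the class, and (1) holds for every $\mathcal G$. The more probable class at $\mathbf x$ is $\operatorname{sgn}(r(\mathbf x))$. □

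## 3. Binary relevance with BAN classifiers

With predictor sub-graphs $\mathcal H_1,\dots,\mathcal H_h$, binary relevance induces the set of decision functions

$$\mathcal D=\mathcal B(\mathcal H_1)\times\dots\times\mathcal B(\mathcal H_h).$$

We show that a missing arc excludes a specific function. Fix $\mathbf z\in\boldsymbol\Omega$, and let $u_i(\mathbf x)=+1$ if $x_i=z_i$ and $u_i(\mathbf x)=-1$ otherwise. The *parity* $u_au_b$ is, up to sign, the XOR of $u_a$ and $u_b$.

**Lemma 2.** *If two predictors $X_a$ and $X_b$ are not adjacent in $\mathcal G$, then $u_au_b\notin\mathcal B(\mathcal G)$.*

**Proof.** Suppose that $P$ induces $u_au_b$. Number the predictors so that parents precede children, and assume by symmetry that $a<b$. Summing (1) over $x_n,x_{n-1},\dots,x_{b+1}$, in this order, gives

$$P(c,x_1,\dots,x_b)=\Big[P(c)\prod_{i<b}P(x_i\mid c,\mathbf x_{\mathbf{pa}(i)})\Big]\,P(x_b\mid c,\mathbf x_{\mathbf{pa}(b)}).$$

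Fix the values $x_i$ with $i<b$, $i\ne a$, and call this quantity $Q_c(x_a,x_b)$. The bracket does not involve $x_b$, and the last factor does not involve $x_a$. Hence, for $s=z_a$, $t=z_b$ and any $s'\ne s$, $t'\ne t$,

$$Q_c(s,t)\,Q_c(s',t')=Q_c(s,t')\,Q_c(s',t).\tag{3}$$

Since $u_au_b$ does not depend on $x_{b+1},\dots,x_n$, we may also sum (2) over these variables. This gives $Q_{+1}>Q_{-1}$ at $(s,t)$ and $(s',t')$, and $Q_{+1}<Q_{-1}$ at $(s,t')$ and $(s',t)$. Changing $c$ from $-1$ to $+1$ thus increases the left side of (3) and decreases the right side, a contradiction. □

The summation in this proof is the usual way of deriving the local independences of a Bayesian network [4].

## 4. Chains of BAN classifiers

Let $\mathcal G_k$ be the graph $\mathcal H_k$ with $C_1,\dots,C_{k-1}$ added as isolated nodes. In the *naive BAN chain classifier* of [11], step $k$ is a BAN classifier for $C_k$ with predictor sub-graph $\mathcal G_k$. The set $\mathcal F$ of decision functions of the chain therefore consists of all $(f_1,\dots,f_h)$ such that

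$$f_k(\mathbf x)=g_k\big(\mathbf x,f_1(\mathbf x),\dots,f_{k-1}(\mathbf x)\big),\qquad g_k\in\mathcal B(\mathcal G_k),\quad k=1,\dots,h.$$

**Lemma 3.** $\mathcal D\subseteq\mathcal F$.

**Proof.** Extend the $k$th binary relevance classifier by giving $C_1,\dots,C_{k-1}$ uniform conditional tables. This multiplies both sides of (2) by $2^{-(k-1)}$, so no decision changes. □

## 5. Chain classifiers vs. binary relevance

The following statement contains Theorem 8 of [11], where all the graphs $\mathcal H_1,\dots,\mathcal H_h$ are assumed to be non-full and free of V-structures.

**Theorem 4.** *Let $\mathcal H_1,\dots,\mathcal H_h$ be directed acyclic graphs on the predictors, and suppose that $\mathcal H_k$ is not full for some $k\ge2$. Then $\mathcal D\subsetneq\mathcal F$. In particular,*

$$|\mathcal F|>|\mathcal D|.$$

**Proof.** Choose $X_a$ and $X_b$ non-adjacent in $\mathcal H_k$, and put

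$$f_1=\operatorname{sgn}(u_a+u_b-1),\qquad f_k=\operatorname{sgn}(1-u_a-u_b+2f_1),\qquad f_j=\operatorname{sgn}(1)\quad(j\ne1,k).$$

Each argument of $\operatorname{sgn}$ is additive in the inputs of its step. It is also an odd integer for all values of those inputs, and hence never zero. So $\mathbf f\in\mathcal F$, by Lemma 1 applied to each step. There are three cases:

| $u_a+u_b$ | $f_1$ | $1-u_a-u_b+2f_1$ | $u_au_b$ |
|:-:|:-:|:-:|:-:|
| $2$ | $+1$ | $+1$ | $+1$ |
| $0$ | $-1$ | $-1$ | $-1$ |
| $-2$ | $-1$ | $+1$ | $+1$ |

Thus $f_k=u_au_b$, and $\mathbf f\notin\mathcal D$ by Lemma 2. Together with Lemma 3, this shows that $\mathcal D$ is a proper subset of the finite set $\mathcal F$. □

The proof of the main result is now complete. The rest of this section gives complements.

**Example 1.** Take two predictors with values $\pm1$, two classes, and naive Bayes at both steps. For $c=\pm1$ and $i=1,2$, use the following tables.

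- Step 1: $P(C_1=+1)=\frac13$ and $P(X_i=c\mid C_1=c)=\frac23$.
- Step 2: $P(C_2=+1)=\frac23$, $P(X_i=c\mid C_2=c)=\frac13$ and $P(C_1=c\mid C_2=c)=\frac45$.

The posterior odds of the positive class are $2^{x_1+x_2-1}$ at step 1 and $2^{1-x_1-x_2+2c_1}$ at step 2. The chain therefore predicts $c_2=x_1x_2$.

**Remark 1.** The hypothesis of Theorem 4 is also necessary. By the chain rule, every distribution satisfies (1) for a full graph. Taking $P(c,\mathbf x)\propto e^{cf(\mathbf x)}$ shows that such a graph induces every $f$. So if $\mathcal H_2,\dots,\mathcal H_h$ are all full, the only constraint on a member of $\mathcal D$ is $f_1\in\mathcal B(\mathcal H_1)$. Members of $\mathcal F$ satisfy this constraint too, and hence $\mathcal F=\mathcal D$.

**Remark 2.** Theorem 4 also holds for chains that are not naive, in which $\mathcal G_k$ has further arcs incident to the earlier classes. The conditional tables may ignore these arcs, so $\mathcal F$ can only grow.

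**Remark 3.** Condition (2) excludes ties, as does the sign-representation used in [11]. If ties are instead resolved in favour of a fixed class, one of the two final comparisons in Lemma 2 becomes weak. The other stays strict, so the contradiction remains. The proofs also apply unchanged if all probabilities are required to be positive.

Under their hypotheses, Varando et al. also prove $|\mathcal F\setminus\mathcal D|>|\boldsymbol\Omega|(3^{h-1}-1)$ [11, Lemma 9]. Their count over indicators of single points combines with our construction to recover this bound as well.

**Lemma 5.** *If each of $\mathcal H_2,\dots,\mathcal H_h$ is non-full and has no V-structures, then*

$$|\mathcal F\setminus\mathcal D|\ge2\,|\boldsymbol\Omega|\,(3^{h-1}-1).$$

**Proof.** For each $\mathbf z\in\boldsymbol\Omega$ define the $u_i$ as in Section 3. The function $e_{\mathbf z}=\operatorname{sgn}(u_1+\dots+u_n-n+1)$ equals $+1$ at $\mathbf z$ and $-1$ elsewhere. For each $k\ge2$, choose $X_a,X_b$ non-adjacent in $\mathcal H_k$ and put

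$$\varphi_k=\operatorname{sgn}(1-u_a-u_b+2e_{\mathbf z}).$$

On the slice $S=\{\mathbf x: x_i=z_i\text{ for all }i\ne a,b\}$ we have $e_{\mathbf z}=\operatorname{sgn}(u_a+u_b-1)$. By the table above, $\varphi_k=u_au_b$ on $S$.

The nodes $X_a$ and $X_b$ are non-adjacent and have no common child, so no factor of (1) involves both. Hence (3) holds with $Q_c$ the restriction of $P(c,\cdot)$ to $S$. The comparison that ends the proof of Lemma 2 now shows that neither $\varphi_k$ nor $-\varphi_k$ lies in $\mathcal B(\mathcal H_k)$.

By Lemma 1, $\mathcal F$ contains every $\mathbf f$ with $f_1=\pm e_{\mathbf z}$ and $f_k\in\{+1,\varphi_k,-\varphi_k\}$ for all $k\ge2$. Such an $\mathbf f$ lies outside $\mathcal D$ unless $f_2=\dots=f_h=+1$. A non-full graph has at least two nodes, so $|\boldsymbol\Omega|\ge4$ and the $2|\boldsymbol\Omega|$ functions $\pm e_{\mathbf z}$ are distinct. Each of them gives $3^{h-1}-1$ members of $\mathcal F\setminus\mathcal D$. □

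## 6. Conclusions and open questions

A BAN chain classifier is strictly more expressive than binary relevance exactly when some predictor sub-graph after the first is not full. One missing arc suffices: the first step computes a conjunction of tests on the two non-adjacent predictors, a later step turns it into their parity, and identity (3) denies that parity to binary relevance.

The argument does not estimate the ratio $|\mathcal F|/|\mathcal D|$. It would be interesting to know how this ratio depends on the graphs and on the order of the classes.
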